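# Robust Learning and Consistency — by Least Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of recursive functions is *uniformly robustly learnable* if, from any general recursive operator, one can compute a machine that learns in the limit the image of the class under that operator. Case, Jain, Stephan and Wiehagen proved that every such class is consistently learnable, and even uniformly robustly so. We give a short proof of both statements. It uses an operator that answers each conjecture of a learner with its least time-bounded counterexample. A learner that identifies this list of answers identifies the original function, because its least remaining error would be on the list.

## 1 Introduction

A class of recursive functions may be learnable only because its members carry codes of their own programs. *Robust* learning tests for this by demanding that the class stay learnable after any effective transformation. All subclasses of recursively enumerable classes of total functions pass the test, by identification by enumeration [Gol67], and so do some other classes [Ful90,JSW01]. A different demand is *consistency*: every conjecture must reproduce the data on which it was made. This is a real restriction on learning in the limit [Bar74,BB75].

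Case, Jain, Stephan and Wiehagen connected the two demands. They showed that

$$\mathbf{UniformRobustEx}\subseteq\mathbf{Cons},$$

and deduced that $\mathbf{UniformRobustEx}=\mathbf{UniformRobustCons}$ [CJSW04, Theorem 23 and Corollary 26]. The present paper gives a simpler proof of these results.

Section 2 fixes the definitions, and Section 3 contains the proof. We read each conjecture of a learner as a program for a table of argument–value pairs. The next datum given to the learner is the least pair from the target's graph that its table fails to supply in time. If the learner identifies this stream of corrections, its final table contains every correction ever made, so it has no least error. A consistent learner is obtained by replaying the corrections until none is needed within its input. The only results we use without proof are the s-m-n theorem and the recursion theorem.

The closest earlier argument is that of [CJSW04]. We take from it the plan of letting an operator run time-bounded tests on the learner of its own image, by means of the recursion theorem, and then translating that learner's conjectures back. The operator there follows each value of the target with a possibly infinite block of zeros. Recovering the target requires a search that inverts this self-referential operator. The verification takes a six-part claim on unique decoding and on finite versus infinite blocks, and a further claim on consistency [CJSW04, Claims 24 and 25].

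These steps are not needed here. Our operator is defined without cases and is never inverted, since the translation is a table lookup independent of both operator and learner. Consistency is the halting condition of the new learner. One least-counterexample argument shows that the final conjecture is correct, and halting follows from that.

The survey [JS03] also contains a proof of the inclusion. We have seen only its abstract, so the comparison above is with the later journal paper [CJSW04], whose authors include both authors of the survey. We know of no further proof.

Our tools are familiar from other settings. Answering conjectures with counterexamples is the protocol of equivalence queries [Ang88]. Feeding a learner misclassified examples until it fits a sample is a standard device in sample compression, see [FW95]. The number $x_t$ below is a length of agreement in the sense of recursion theory [Soa87]. What we add is to make the stream of counterexamples itself the function to be learned.

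General background on function learning can be found in [JORS99,ZZ08].

## 2 Notation and Preliminaries

We use the notation of [CJSW04]. We write $N$ for the natural numbers, $\mathcal R$ for the total recursive functions, and $\langle\cdot,\cdot\rangle$ for a recursive pairing bijection. The segment $f[n]=f(0)\dots f(n-1)$ is also regarded as a finite function. For partial $\eta$ and total $f$, the statement $\eta(x)\ne f(x)$ includes the case that $\eta(x)$ is undefined.

Fix an acceptable numbering $\varphi$. Let $\varphi_{p,t}$ be the restriction of $\varphi_p$ to those $x<t$ on which program $p$ halts in fewer than $t$ steps. This finite function can be computed in full from $p$ and $t$, and it increases to $\varphi_p$ as $t$ grows.

### 2.1 Function Identification

A *machine* is a partial recursive map from segments to programs. We let $\mathbf M_i$ be the machine computed by program $i$.

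**Definition 1** [Gol67,Bar74] Let $f\in\mathcal R$.

(a) $\mathbf M$ **Ex**-*identifies* $f$ iff there is a $p$ with $\varphi_p=f$ and $\mathbf M(f[n])=p$ for all large $n$.

(b) $\mathbf M$ **Cons**-*identifies* $f$ iff, in addition, for every $n$ the value $\mathbf M(f[n])$ is defined and $f[n]\subseteq\varphi_{\mathbf M(f[n])}$.

A machine identifies a class $\mathcal C\subseteq\mathcal R$ iff it identifies every member. **Ex** and **Cons** consist of the classes identified by some machine in the respective sense.

### 2.2 Operators

We apply recursive operators only to total functions, so we describe them by algorithms that compute $\Theta(f)$ with oracle $f$. An operator is *general recursive* iff $\Theta(f)$ is total for every total $f$. Let $\Theta_0,\Theta_1,\dots$ be a standard numbering of the operators, that is, one in which indices and algorithms are effectively interchangeable.

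**Definition 2** [JSW01,CJSW04] Let $\mathbf I\in\{\mathbf{Ex},\mathbf{Cons}\}$. A class $\mathcal C\subseteq\mathcal R$ is in $\mathbf{UniformRobustI}$ iff there is a $g\in\mathcal R$ such that $\mathbf M_{g(e)}$ $\mathbf I$-identifies $\Theta_e(\mathcal C)$ whenever $\Theta_e$ is general recursive.

### 2.3 Two Standard Propositions

The first is Kleene's recursion theorem, stated for machines.

**Proposition 3** [Rog67] For every $u\in\mathcal R$ there is an $i$ with $\mathbf M_i=\mathbf M_{u(i)}$. Such an $i$ can be computed from a program for $u$.

The second is folklore, and is also used in [CJSW04].

**Proposition 4** *From a machine $\mathbf M$ one can compute a total machine that **Ex**-identifies every function that $\mathbf M$ does.*

PROOF. On input $f[n]$, output $\mathbf M(f[m])$ for the largest $m\le n$ for which this computation halts within $n$ steps, or $0$ if there is none. If $\mathbf M$ converges on $f$, then $m$ tends to infinity with $n$, so the limit is unchanged. ■

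## 3 Consistency from Counterexamples

The construction applies to an arbitrary machine and involves neither robustness nor the recursion theorem.

**Lemma 5** *From $i$ one can compute a general recursive operator $\Gamma_i$ and a machine $\mathbf L_i$ such that, for all $f\in\mathcal R$, if $\mathbf M_i$ **Ex**-identifies $\Gamma_i(f)$, then $\mathbf L_i$ **Cons**-identifies $f$.*

PROOF. Let $\mathbf M$ be the total machine obtained from $\mathbf M_i$ by Proposition 4. By the s-m-n theorem there is a $d\in\mathcal R$ such that program $d(p)$ performs table lookup in $\varphi_p$: on input $x$, it computes $\varphi_p(0),\varphi_p(1),\dots$ until it meets a value of the form $\langle x,y\rangle$, and outputs $y$.

For total $f$, define $h=\Gamma_i(f)$ in rounds $t=0,1,\dots$ by

$$q_t=d(\mathbf M(h[t])),\qquad x_t=\min\{x\mid \varphi_{q_t,t}(x)\ne f(x)\},\qquad h(t)=\langle x_t,f(x_t)\rangle .$$

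Every round terminates, since $\mathbf M$ is total and $x_t\le t$. Thus $\Gamma_i$ is general recursive. Put

$$\mathbf L_i(f[n])=q_t\quad\text{for the least } t \text{, if any, with } f[n]\subseteq\varphi_{q_t,t}.$$

This is computable from $f[n]$ alone. Indeed, $h[t]$ yields $q_t$, and if the test fails in round $t$, then $x_t<n$, so $h(t)$ can be found from $f[n]$. Both definitions are effective in $i$.

Suppose now that $\mathbf M_i$, and hence $\mathbf M$, converges on $h$ to a program $p$ for $h$. Let $q=d(p)$, so that $q_t=q$ for all large $t$.

We claim that $\varphi_q=f$. Otherwise, let $x$ be least with $\varphi_q(x)\ne f(x)$. For large $t$ we have $q_t=q$ and $f[x]\subseteq\varphi_{q,t}$, and therefore $x_t=x$. So $\langle x,f(x)\rangle$ occurs in the table $\varphi_p=h$. This table is total and lists only pairs from the graph of $f$. Hence the lookup gives $\varphi_q(x)=f(x)$, a contradiction.

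Consequently, for each $n$, the test $f[n]\subseteq\varphi_{q_t,t}$ succeeds for all large $t$. Thus $\mathbf L_i(f[n])$ is defined, and it is consistent with $f[n]$ by that test. The test can succeed only when $t\ge n$, so $\mathbf L_i(f[n])=q$ for all large $n$. ■

**Theorem 6** [CJSW04] $\mathbf{UniformRobustEx}\subseteq\mathbf{Cons}$.

PROOF. Let $g$ witness $\mathcal C\in\mathbf{UniformRobustEx}$, and choose $s\in\mathcal R$ with $\Theta_{s(i)}=\Gamma_i$ for all $i$. Proposition 3 gives an $i$ with $\mathbf M_i=\mathbf M_{g(s(i))}$. As $\Gamma_i$ is general recursive, this machine **Ex**-identifies $\Gamma_i(\mathcal C)$. By Lemma 5, $\mathbf L_i$ **Cons**-identifies $\mathcal C$. ■

Adding a parameter gives the uniform version.

**Corollary 7** [CJSW04] $\mathbf{UniformRobustEx}=\mathbf{UniformRobustCons}$.

PROOF. The inclusion from right to left is immediate from Definition 1. For the converse, let $g$ witness $\mathcal C\in\mathbf{UniformRobustEx}$, and let $s(i,k)$ be an index, computed from $i$ and $k$, of the operator $f\mapsto\Gamma_i(\Theta_k(f))$. Given $k$, use Proposition 3 to compute an $i$ with $\mathbf M_i=\mathbf M_{g(s(i,k))}$. If $\Theta_k$ is general recursive, then so is $\Theta_{s(i,k)}$, and hence $\mathbf M_i$ **Ex**-identifies $\Gamma_i(\Theta_k(\mathcal C))$. By Lemma 5, the machine $\mathbf L_i$, which was computed from $k$, **Cons**-identifies $\Theta_k(\mathcal C)$. ■

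## 4 Conclusion

A machine that learns the stream of its own least counterexamples yields a consistent learner for the target. Uniform robustness is needed only to supply such a machine, through one fixed point. Robustness without uniformity provides some learner for each class $\Gamma_i(\mathcal C)$, but no recursive map to which Proposition 3 could be applied. The argument therefore does not settle the question, raised in [CJSW04], of whether every robustly **Ex**-learnable class is in **Cons**.
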